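\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sint}{\mathop{\mathrm{int}}\nolimits}
\newcommand{\vol}{\mathop{\mathrm{vol}}\nolimits}
\newcommand{\diam}{\mathop{\mathrm{diam}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Three-Dimensional Design Centering in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Design centering asks for the largest translated and scaled copy of a pattern
that fits inside a contour. For a fixed polyhedral pattern in $\R^3$ and a
contour of size $n$, the feasible centers at a single scale can form
$\Omega(n^2)$ components. We show that the global optimum can nevertheless be
found in subquadratic time for every convex pattern, and for every star-shaped
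pattern satisfying a condition on its edges. Up to factors polylogarithmic in
$n$ and the inverse accuracy, the time is $n^{3/2}$ for a contour given by
sample points, and $n^{7/4+\gamma}$ for a triangulated contour of low density
and any $\gamma>0$. The first bound also holds for computing the volume of a
union of $n$ homothets of a fixed convex polytope.

The exponent $3/2$ is matched by a reduction from the negative triangle problem.
If either the condition on the pattern or the density condition is dropped,
design centering becomes 3SUM-hard.
\end{abstract}

\section{Introduction}
Given a \textbf{pattern} $K$ and a \textbf{contour} $Q$ in $\R^3$, the design
centering problem is
\begin{equation}\label{intro_problem}
    \begin{gathered}
        r\to\max\\
        \mbox{s.t.}\; x+rK\subset Q.
    \end{gathered}
\end{equation}
Its standard application is cutting the largest gem of a given shape from a
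rough stone \cite{NS}. There the pattern is a fixed polytope, while the contour
is a scan with a large number $n$ of points or triangles.

Karpukhin \cite{K} proposed an \emph{inverse} scheme for this problem and
extended it to non-convex star-shaped patterns. The scheme fixes a threshold $t$
and subdivides the domain into boxes to estimate the set of centers admitting
radius $t$. He proved convergence and observed large speedups in certifying
global optimality, but gave no bound on the running time.

There are two obstacles to a good bound. Plain subdivision needs a number of
boxes polynomial in the inverse accuracy $1/\varepsilon$ when nearly optimal
centers spread along a curve or a surface. Exact construction avoids this, but
the set of feasible centers can have $\Omega(n^2)$ components even for a
tetrahedral pattern.

We overcome both obstacles for a class of patterns called \emph{tame}, which
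contains all convex polytopes. Ignoring powers of $\log(n/\varepsilon)$, the
results are as follows.
\begin{itemize}
\item The problem is solved in time $n^{3/2}$ for $n$ arbitrary sample points,
and in time $n^{7/4+\gamma}$ for a mesh of low density
(theorem~\ref{dc_theorem}). For rational data the exact optimum is obtained.
\item The volume of a union of $n$ homothets of a tame polytope is computed in
time $n^{3/2}$ (corollary~\ref{volume_corollary}).
\item For one convex octahedron, time $n^{3/2-\gamma}$ would detect a negative
triangle in an $m$-vertex graph in time $m^{3-2\gamma}$. Without tameness, or
without low density, the problem is 3SUM-hard (theorem~\ref{hard_theorem}).
\end{itemize}

The main idea is to stop splitting a box as soon as the edges relevant to it
have at most two directions. Such a box can still contain quadratically many
features, but range searching handles them implicitly. Boxes with three linearly
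independent directions are counted by the Loomis--Whitney inequality. That
inequality fails for coplanar directions. We prove that it holds for them as well
when the pattern is tame and hidden edges are discarded.

After a review of earlier work, section~\ref{gen_section} develops the domain
estimation procedure. Section~\ref{app_section} applies it to design centering
and states the reductions. The longer proofs are in the appendix.

\section{Related work}
Early methods for (\ref{intro_problem}) use difference of convex programming
\cite{Thach,NS}. From \cite{K} we take the star-shaped formulation, the search
over thresholds, and the estimation of a Minkowski sum on subdivided boxes.

The best worst-case bounds that we know for a general fixed convex pattern are
nearly quadratic. Aronov and Sharir \cite{AS} construct the set of feasible
centers at one scale in expected time $O(n^2\log^2 n)$. The corresponding Voronoi
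diagram has complexity $O(n^2)$ for points \cite{IM} and $O(n^{2+\gamma})$ for
polyhedra \cite{KS}. Special shapes allow more. A union of equal axis-parallel
cubes has linear complexity \cite{BSTY}. The largest empty tetrahedral homothet
is closely related to the largest empty anchored box in $\R^4$, for which Chan
\cite{Chan21} has a subquadratic algorithm. Low density is known to give a free
space of linear size when the moving body is not much larger than the obstacles
\cite{SOBV}. A gem, however, is far larger than the triangles of a scan.

The volume of a union of axis-parallel boxes in $\R^3$ can be computed in time
about $n^{3/2}$ \cite{OY,Chan13}, and that of axis-parallel cubes in nearly
linear time \cite{Ag}. These methods depend on having only three face
orientations. In the plane, Chan and Hair \cite{CH} broke a quadratic barrier for
containment of convex polygons with rotation. Reductions from 3SUM and its
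relatives to other placement problems are given in \cite{KN,Ab}. Our 3SUM
reductions follow the line and strip constructions of \cite{GO}.

Three ideas in the analysis come from elsewhere. The Loomis--Whitney inequality
\cite{LW} is used to bound running times of database joins \cite{NPRR}. The
distinction between transversal and coplanar triples of directions is familiar
from harmonic analysis \cite{BG}. Charging a crossing to the shorter of two
segments is a standard device for fat planar objects; see \cite{ERS} for unions
of fat wedges.

\section{General domain estimation procedure}\label{gen_section}
Distances are measured in the maximum norm. A \textbf{polytope} is a compact
connected solid bounded by a closed triangulated surface, possibly with several
components. We fix a polytope $P$ with rational vertices. A \textbf{normal} is an
outer normal $\nu$ of a face of $P$, scaled so that $\|\nu\|_1=1$. An edge $e$ is
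\textbf{convex} if its inner dihedral angle is less than $\pi$. For such an edge,
$N(e)$ is the closed cone spanned by the normals of its two faces.

\begin{definition}
The polytope $P$ is \textbf{tame} if the following holds. Whenever $u\ne0$ and
three pairwise non-parallel convex edges each have $u$ or $-u$ in their cones
$N(e)$, two of these edges bound faces that have the same normal, and this normal
is a multiple of $u$.
\end{definition}

Every convex polytope is tame. Indeed, two of the three edges have the same sign
of $u$, so they lie in one supporting plane. Since they are not parallel, this
plane contains a facet, and both edges bound it.

Many non-convex polytopes are tame too. If the vertices are generic, three edge
vectors are linearly dependent only when the edges form a cycle. So a generic
polytope is tame whenever each cycle of three edges bounds a face. Also, $-P$ is
tame whenever $P$ is.

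The input consists of $n$ open \textbf{objects} $O_i=T_i+s_i\sint P$ with
$s_i>0$. We study the \textbf{free set}
\[
    F=\Omega\setminus\bigcup_i O_i,\qquad \Omega=[0,1]^3.
\]
The sets $T_i$ lie in a fixed bounded region, and there are two cases.
\begin{itemize}
\item In the \textbf{point case} each $T_i$ is a point and the $s_i$ are
arbitrary.
\item In the \textbf{mesh case} the $s_i$ are equal and the $T_i$ are triangles
of \textbf{low density}. This means that for every $\rho$, any axis-parallel cube
of side $\rho$ meets $O(1)$ triangles of diameter at least $\rho$.
\end{itemize}
For example, a mesh has low density if its angles are bounded from below and its
area inside any cube of side $\rho$ is $O(\rho^2)$. The triangles may have very
different sizes.

Time is counted in arithmetic operations and comparisons. Constants depend on
$P$, on the density bound, and on an arbitrarily small $\gamma>0$. We fix a
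resolution $\delta<1$ that is a power of two and put $L=\log_2(n/\delta)$. The
notation $\tO$ hides a fixed power of $L$.

\begin{theorem}\label{main_theorem}
Let $P$ be tame. There is a deterministic algorithm that finds a union $Z$ of
$\tO(n^{3/2})$ cubes of side $\delta$, and either returns a point of $F$ or
correctly reports that $\vol(F\setminus Z)=0$. It takes time $\tO(n^{3/2})$ in
the point case and $\tO(n^{7/4+\gamma})$ in the mesh case. In the point case it
also computes $\vol(F\setminus Z)$.
\end{theorem}

\begin{corollary}\label{volume_corollary}
The volume of a union of $n$ homothets $y_i+s_iP\subset\Omega$ of a tame polytope
can be computed within $\varepsilon$ in time
$n^{3/2}\log^{O(1)}(n/\varepsilon)$. If all data are integer multiples of $1/U$,
it can be computed exactly in time $n^{3/2}\log^{O(1)}(nU)$.
\end{corollary}
\begin{proof}
Take $\delta$ to be a small constant times $(\varepsilon/n)^2$, so that
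$\vol Z<\varepsilon$. The face planes have fixed rational normals. For rational
data, all vertices of their arrangement therefore lie in
$(CU)^{-1}\mathbb{Z}^3$ for a constant $C$. The volume is then a multiple of
$(CU)^{-3}/6$ and is recovered by rounding.
\end{proof}

\subsection{The algorithm}
From now on a \textbf{box} is a cube obtained from $\Omega$ by repeated splitting
into eight equal parts. We write $c(I)$ for the center of a box $I$. Boxes of
side $\delta$ are never split. If a rule below asks to split such a box, we put
it into $Z$ and do not process it further.

\paragraph{Distributing the objects.}
Away from its vertices a polytope has a simple shape.

\begin{lemma}\label{local_lemma}
For every sufficiently large constant $b$ the following holds. Suppose no vertex
of $sP$ is within distance $b\ell$ of a point $z$. Then within distance $2\ell$
of $z$ the set $sP$ coincides with the empty set, with $\R^3$, with the inner
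half-space of a face, or with the tangent wedge along an edge.
\end{lemma}

See appendix~\ref{support_section} for the proof. For each object
$O=T+s\sint P$ choose $y\in T$ and apply the following rule, starting with
$J=\Omega$. Here $\ell$ is the side of the box $J$.
\beg{enumerate}
\end{enumerate}
\begin{itemize}
\item If $\diam T>\ell$, store $O$ at $J$ as \textbf{exceptional}.
\item Otherwise, if no vertex of $y+sP$ is within $b\ell$ of $c(J)$, store $O$ at
$J$ as \textbf{regular}.
\item Otherwise split $J$ and apply the rule to its eight parts.
\end{itemize}
Each object splits $O(1)$ boxes of each size, so it is stored at $O(L)$ boxes.

There are no exceptional objects in the point case. In the mesh case each box $J$
stores $O(1)$ of them. Indeed, if $J\ne\Omega$ then its parent was split for $O$.
So $T$ has diameter greater than $\ell$ and comes within $O(\ell)$ of $c(J)-sv$
for a vertex $v$ of $P$. Low density bounds the number of such triangles. It does
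so for $J=\Omega$ too, because the triangles lie in a bounded region.

\paragraph{Sheets and ridges.}
Apply lemma~\ref{local_lemma} with $z=c(J)-y$. Inside $J$, a regular object is
empty, covers everything, is a union of at most two half-spaces with normals of
$P$, or equals $T+W$. Here $W$ is the open tangent wedge of $sP$ along a convex
edge $e$. Among the half-spaces stored at $J$ we keep the largest one for each
normal.

For each $J$ and $e$, the union $S$ of the sets $T+W$ is called a \textbf{sheet}
of type $e$. Let $\nu,\nu'$ be the normals at $e$. The sheet is a cylinder
parallel to $e$. In the coordinates $(\nu\cdot x,\nu'\cdot x)$ its base is closed
under decreasing either coordinate. So the base is bounded by a
\textbf{monotone} polygonal curve, along which one coordinate is nondecreasing
and the other is nonincreasing.

The corners of this curve correspond to lines parallel to $e$, called
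\textbf{ridges}. For a ridge $g$ the numbers $\nu\cdot g$ and $\nu'\cdot g$ are
well defined, and
\begin{equation}\label{wedge_equation}
    \{x\mid \nu\cdot x<\nu\cdot g,\ \nu'\cdot x<\nu'\cdot g\}\subset S.
\end{equation}
For a sheet made of $k$ objects the curve is an envelope of $O(k)$ segments and
rays. It has $\tO(k)$ corners and is computed in time $\tO(k)$ \cite{SA}. The
total number of ridges is therefore $R=\tO(n)$. In the point case each curve is a
staircase.

A sheet or object stored at $J$ is \textbf{active} in every box $I\subset J$.
Each box has $O(L)$ active sheets, half-spaces and exceptional objects.

\paragraph{Visible ridges.}
Let $I$ be a box of side $\rho$, and let $g$ be a ridge of a sheet with normals
$\nu,\nu'$. We call $g$ \textbf{near} $I$ if
\[
    |\nu\cdot g-\nu\cdot c(I)|\le\rho,\qquad
    |\nu'\cdot g-\nu'\cdot c(I)|\le\rho.
\]
Such a ridge passes within $O(\rho)$ of $I$. Only finitely many directions occur,
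so we have the following fact, used repeatedly:
\begin{equation}\label{pair_fact}
    \mbox{two non-parallel ridges both pass within $O(\rho)$ of only $O(1)$
    boxes of side $\rho$.}
\end{equation}

For a normal $\nu$, consider the ridges $g$ of active sheets that have $\nu$ as
one normal, and whose other normal $\nu'$ satisfies $\nu'\cdot x<\nu'\cdot g$ on
all of $I$. Let $h_\nu(I)$ be the maximum of $\nu\cdot g$ over these ridges, or
$-\infty$ if there are none. By (\ref{wedge_equation}),
\[
    F\cap I\subset G(I):=\{x\in I\mid \nu\cdot x\ge h_\nu(I)
    \mbox{ for every normal }\nu\}.
\]

\begin{definition}
A ridge $g$ of an active sheet with normals $\nu,\nu'$ is \textbf{visible} in $I$
if it is near $I$ and satisfies $\nu\cdot g>h_\nu(I)$ and
$\nu'\cdot g>h_{\nu'}(I)$.
\end{definition}

In the coordinates of the sheet, these conditions define a rectangle whose
closure contains the projection of $G(I)$. A monotone curve meets a rectangle in
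a single arc. So a sheet with $k$ visible ridges is bounded in the interior of
$G(I)$ by at most $k+1$ planar strips. In particular, for $k=0$ it is empty,
everything or a half-space there. The values $h_\nu(I)$, the ends of each arc and
the numbers of visible ridges are found by binary search in time $\tO(1)$.

\paragraph{Tubes.}
A \textbf{tube} of direction $e$ consists of all boxes of one size whose centers
lie on one line parallel to $e$. These boxes have the same projection along $e$,
so the same ridges of direction $e$ are near all of them. Since $e$ is rational,
the projected centers lie in a planar lattice. Hence a ridge is near $O(1)$ tubes
of its own direction and of a given size. Each sheet is active in an interval of
consecutive boxes of a tube.

\medskip\hrule\smallskip
\begin{center}\large\textbf{The domain estimation algorithm}\end{center}
\begin{enumerate}
\item\label{step_objects} Distribute the objects and build the sheets.
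\item\label{step_split} Continue from the boxes left unsplit. Split a box
whenever its visible ridges have at least three different directions. The
resulting boxes not put into $Z$ are the \textbf{leaves}.
\item\label{step_pieces} In each leaf $I$, call the direction with the most
visible ridges \textbf{major} and the other one \textbf{minor}. Let $m(I)$ be the
number of visible minor ridges, possibly zero. Remove from $G(I)$ all active
objects and sheets, except the sheets with visible major ridges. Cut the rest
into $\tO(1+m(I))$ convex \textbf{pieces}.
\item\label{step_tubes} If a leaf has no visible ridges, its pieces are free.
Assign each other leaf to the tube of its major direction that contains it. For
each tube, test all its pieces together against the sheets of that direction.
\end{enumerate}
\smallskip\hrule\medskip

The details of steps~\ref{step_pieces} and~\ref{step_tubes} are given in
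appendix~\ref{main_proof}.

\subsection{Formal study}
The following lemma is the core of the analysis. It is the only place where
tameness is used.

\begin{lemma}\label{three_lemma}
Let $P$ be tame. Let $S_1,S_2,S_3$ be sheets active in a box $J$, with pairwise
non-parallel types $e_1,e_2,e_3$. For the boxes $I\subset J$ of side $\rho$, let
$n_i(I)$ be the number of ridges of $S_i$ visible in $I$. Let $N_i$ be the number
of ridges of $S_i$ visible in at least one of these boxes. Then
\[
    \sum_I\sqrt{n_1(I)n_2(I)n_3(I)}=O\left(\sqrt{N_1N_2N_3}\right).
\]
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of boxes with all three counts positive. Call a
subset of $\mathcal I$ \emph{$i$-sparse} if every ridge of $S_i$ is near only
$O(1)$ of its boxes. The bound holds for the sum over such a subset. For example,
when $i=1$, the Cauchy--Schwarz inequality and (\ref{pair_fact}) give
\[
    \sum\sqrt{n_1n_2n_3}\le\Bigl(\sum n_1\Bigr)^{1/2}
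    \Bigl(\sum n_2n_3\Bigr)^{1/2}=O\left(\sqrt{N_1}\sqrt{N_2N_3}\right).
\]

\emph{Case 1: the directions are linearly independent.}
Write $c(I)/\rho$ in the basis $e_1,e_2,e_3$ and round it to an integer label
$(i,j,k)$. Each label belongs to $O(1)$ boxes. Let $w_1(j,k)$ be the maximum of
$n_1(I)$ over the boxes with given $j,k$, and define $w_2(i,k)$ and $w_3(i,j)$ in
the same way. A ridge of $S_1$ determines $j$ and $k$ up to $O(1)$. So
$\sum w_1=O(N_1)$, and similarly for $w_2,w_3$. The claim follows from the
Loomis--Whitney inequality
\[
    \sum_{i,j,k}\sqrt{w_1(j,k)\,w_2(i,k)\,w_3(i,j)}\le
    \Bigl(\sum w_1\sum w_2\sum w_3\Bigr)^{1/2}.
\]

In the remaining cases all three edges are orthogonal to some $u\ne0$.

\emph{Case 2: one cone, say $N(e_1)$, contains neither $u$ nor $-u$.}
Let $\nu,\nu'$ be the normals at $e_1$. Then $u=\alpha\nu-\alpha'\nu'$ with
$\alpha\alpha'>0$. Suppose $I,I'\in\mathcal I$ are near the same ridge $g_2$ of
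$S_2$, and let $g,g'$ be ridges of $S_1$ near $I,I'$ respectively. Since
$u\cdot x$ is constant on $g_2$, we have $u\cdot(g-g')=O(\rho)$. Monotonicity of
the boundary of $S_1$ gives
\[
    |u\cdot(g-g')|=|\alpha|\,|\nu\cdot(g-g')|+|\alpha'|\,|\nu'\cdot(g-g')|.
\]
So $g'$ is within $O(\rho)$ of $g$. For fixed $I$, the box $I'$ is thus within
$O(\rho)$ of both $g$ and $g_2$. By (\ref{pair_fact}), $\mathcal I$ is
$2$-sparse.

\emph{Case 3: each cone contains $u$ or $-u$.}
By tameness, after renumbering the edges and rescaling $u$, the normals at $e_1$
are $u,\nu_1$ and those at $e_2$ are $u,\nu_2$. The vectors $\nu_1,\nu_2,u$ form
a basis, because $e_1$ and $e_2$ are not parallel. We claim that no boxes
$I,I'\in\mathcal I$ satisfy
\begin{equation}\label{forbidden_equation}
    \nu_1\cdot c(I')<\nu_1\cdot c(I)-2\rho,\qquad
    \nu_2\cdot c(I')>\nu_2\cdot c(I)+2\rho.
\end{equation}
Take a ridge $g$ of $S_1$ visible in $I$ and a ridge $g'$ of $S_2$ visible in
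$I'$. The first inequality implies $\nu_1\cdot x<\nu_1\cdot g$ on $I'$. Hence
$u\cdot g\le h_u(I')<u\cdot g'$. The second inequality implies
$\nu_2\cdot x<\nu_2\cdot g'$ on $I$. Hence $u\cdot g'\le h_u(I)<u\cdot g$, a
contradiction.

Label a box with center $c$ by the integer parts $(i,j,k)$ of
$(\nu_1\cdot c,\nu_2\cdot c,u\cdot c)/(2\rho)$. Again each label belongs to
$O(1)$ boxes. Group the labels of $\mathcal I$ by the value of $k$ and the
parities of $i$ and $j$. Since (\ref{forbidden_equation}) is impossible, each
group can be ordered so that both $i$ and $j$ are nondecreasing. Every label is
then the first in its group with its value of $i$, or the first with its value of
$j$.

A ridge of $S_1$ determines $i$ and $k$ up to $O(1)$, so the boxes with labels of
the first kind form a $1$-sparse set. Likewise, those of the second kind form a
$2$-sparse set.
\end{proof}

\begin{theorem}\label{count_theorem}
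Let $P$ be tame and fix three different directions. Let $n_i(I)$ be the total
number of ridges of the $i$-th direction visible in $I$. Then the sum over all
boxes of any one side $\rho\ge\delta$ satisfies
\[
    \sum_I\sqrt{n_1(I)n_2(I)n_3(I)}=O(L^3R^{3/2})=\tO(n^{3/2}).
\]
\end{theorem}
\begin{proof}
Split each count according to the type of the sheet and the side of the box
storing it. The square root is subadditive, so it suffices to bound each of the
$O(L^3)$ resulting sums by $O(R^{3/2})$.

Fix the types and the sides $\ell_1,\ell_2,\ell_3\ge\rho$, where $\ell_3$, say,
is the smallest. Group the boxes $I$ by the box $J$ of side $\ell_3$ containing
them. This box determines the three sheets. Let $N_i(J)$ be the numbers in
lemma~\ref{three_lemma}. The third sheet is stored at $J$ itself, so
$\sum_JN_3(J)\le R$. The ridges counted by $N_1(J)$ and $N_2(J)$ pass within
$O(\ell_3)$ of $J$, so $\sum_JN_1(J)N_2(J)=O(R^2)$ by (\ref{pair_fact}).
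Lemma~\ref{three_lemma} and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{corollary}\label{leaf_corollary}
The algorithm creates $\tO(n^{3/2})$ boxes. The sum of $1+m(I)$ over all leaves
is $\tO(n^{3/2})$. The same sum over the leaves assigned to one tube is $\tO(n)$.
\end{corollary}
\begin{proof}
There are $O(L)$ sizes and $O(1)$ directions, so we fix the size and the
directions involved. Step~\ref{step_objects} splits $O(n)$ boxes of this size.
Each box split at step~\ref{step_split} contributes at least $1$ to a sum in
theorem~\ref{count_theorem}. This proves the first statement.

A leaf satisfies $m(I)\le\sqrt{n_1(I)n_2(I)}$, where the indices refer to its two
directions. Over the $O(n)$ leaves produced at step~\ref{step_objects}, these
terms sum to $O(\sqrt n\,R)$ by (\ref{pair_fact}) and the Cauchy--Schwarz
inequality.

Any other leaf $I$ has the same active sheets as its parent $I^+$. A ridge near
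$I$ is near $I^+$, and $h_\nu(I)\ge h_\nu(I^+)$. So a ridge visible in $I$ is
visible in $I^+$. A third direction is visible in $I^+$ as well, and therefore
\[
    m(I)\le\sqrt{n_1(I^+)n_2(I^+)n_3(I^+)}.
\]
Theorem~\ref{count_theorem} now gives the second statement.

Finally, a ridge not parallel to a tube passes within $O(\rho)$ of only $O(1)$ of
its boxes. This bounds $\sum m(I)$ in the tube by $O(R)$. It also bounds the
number of its leaves produced at step~\ref{step_split}, since the parent of each
is near such a ridge.
\end{proof}

The proof of theorem~\ref{main_theorem} is completed in
appendix~\ref{main_proof}.

\section{Solving the design centering problem}\label{app_section}
As in \cite{K}, let the pattern $K$ be a polytope that is star-shaped about the
origin and has no face coplanar with the origin. We assume that its vertices are
rational. Its gauge $\|z\|_K=\min\{r\ge0\mid z\in rK\}$ is continuous and
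piecewise linear, so it has a Lipschitz constant $\kappa$. We consider the
problem
\begin{equation}\label{dc_problem}
    \begin{gathered}
        r(x)=\min_i\min_{y\in T_i}\|y-x\|_K\to\max\\
        \mbox{s.t.}\; x\in X,
    \end{gathered}
\end{equation}
and denote its optimal value by $r^*$.

In the point case $X=\Omega$, and (\ref{dc_problem}) asks for the largest
homothet centered in $\Omega$ with no sample point in its interior. In the mesh
case the $T_i$ are the faces of a polytope $Q$. Then $X=\Omega\cap Q$, and one
point of $X$ is assumed known. For $Q\subset\Omega$ this is exactly problem
(\ref{intro_problem}).

\subsection{Running time of the inverse scheme}
For $t>0$ we have $r(x)\ge t$ if and only if $x$ avoids all the objects
$T_i+t\sint(-K)$. So theorem~\ref{main_theorem} with $P=-K$ can be used inside a
bisection over $t$.

\begin{theorem}\label{dc_theorem}
Let $K$ be tame, for example convex, and let $0<\varepsilon<1/2$. A center
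$x\in X$ with $r(x)\ge r^*-\varepsilon$ can be found deterministically in time
\[
    \begin{aligned}
        &n^{3/2}\log^{O(1)}(n/\varepsilon)&&\mbox{in the point case,}\\
        &n^{7/4+\gamma}\log^{O(1)}(n/\varepsilon)&&\mbox{in the mesh case.}
    \end{aligned}
\]
If the input coordinates are integer multiples of $1/U$, an exactly optimal
center is found within the same bounds with $U$ in place of $1/\varepsilon$.
\end{theorem}

The proof is in appendix~\ref{dc_proof}.

\subsection{Hardness results}
The \emph{negative triangle problem} asks whether a complete tripartite graph
with $m$ vertices in each part and integer weights of size $m^{O(1)}$ has a
triangle of total weight at most $0$. It is equivalent to all-pairs shortest
paths under subcubic reductions \cite{VW}. The \emph{3SUM problem} asks whether
$a+b=c$ has a solution in three given sets of $n$ integers of size $n^{O(1)}$.

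\begin{theorem}\label{hard_theorem}
The following reductions to (\ref{dc_problem}) take nearly linear time. They use
coordinates with $O(\log n)$ bits and need only accuracy $n^{-O(1)}$.
\begin{enumerate}
\item There is a convex pattern with six vertices for which the negative triangle
problem reduces to the point case with $n=O(m^2)$.
\item Suppose $K$ has three pairwise non-parallel convex edges, each with $u$ or
$-u$ in the relative interior of $N(e)$, and both signs occur. Then 3SUM reduces
to the point case with $O(n)$ points. Such star-shaped patterns exist.
\item For the regular octahedron, 3SUM reduces to the problem with a triangulated
contour having $O(n)$ faces and unrestricted density.
\end{enumerate}
Statements 1 and 2 also hold with a mesh of low density in place of the points.
\end{theorem}

The proof is in appendix~\ref{hard_proof}. By statement 1, the exponent $3/2$
corresponds to the cubic bound for negative triangles, and any saving in the
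former gives twice that saving in the latter. By statement 2, the step from
convex to arbitrary star-shaped patterns taken in \cite{K} has a computational
price. These statements are reductions and do not give unconditional lower
bounds.

\section{Conclusions and future work}
With a suitable stopping rule, the inverse scheme certifies the optimum of a
three-dimensional design centering problem in subquadratic time, although the set
that it estimates may have quadratic size. The dependence on the accuracy is
polylogarithmic.

Several questions remain. For meshes there is a gap between the exponents $3/2$
and $7/4$. Some non-convex patterns are neither tame nor covered by
theorem~\ref{hard_theorem}, so the classification of patterns is incomplete. The
constants depend on the shape of the pattern, and the algorithm has not been
implemented.

\appendix
\section{Proofs}
\subsection{Supporting theory}\label{support_section}
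We use two standard results on range searching.
\begin{description}
\item[Range trees \cite{BCKO}.] For $a$ weighted points in a space of fixed
dimension, after $a\log^{O(1)}a$ preprocessing, the total weight in an
axis-parallel range is found in time $\log^{O(1)}a$. So is one point of the
range, if there is any.
\item[Multilevel structures \cite{Mat,AE}.] Consider two sets of $a$ and $b$
items. Let a relation between them be a fixed Boolean combination of tests, each
comparing a point of one item with a hyperplane of the other in $\R^d$. In total
time
\begin{equation}\label{batch_equation}
    O\left(\bigl((ab)^{d/(d+1)}+a+b\bigr)(ab)^\gamma\right)
\end{equation}
one can count the items related to each item of the second set, and find a
related pair if one exists.
\end{description}

\begin{proof}[Proof of lemma~\ref{local_lemma}]
There is a constant $H\ge1$ with the following property. Suppose two simplices of
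the boundary of $sP$ are both within $\eta$ of $z$. If they intersect, their
intersection is within $H\eta$ of $z$. If they are disjoint, some vertex is
within $H\eta$ of $z$. The first statement is the linear error bound for a pair
of convex polyhedra. The second holds because $\eta$ is then at least a constant
times $s$. Both are invariant under scaling. Take $b\ge2H^2$.

Suppose an edge is within $2H\ell$ of $z$. No face other than its two faces comes
this close, since otherwise a vertex would be within $b\ell$. No other edge comes
this close either, since it belongs to some other face. So $sP$ coincides with
the tangent wedge in this neighbourhood.

If there is no such edge, at most one face is within $2\ell$ of $z$, and none of
its edges is. This gives the remaining alternatives.
\end{proof}

\begin{lemma}\label{overlay_lemma}
Consider $O(L)$ sheets of one direction, projected along it, and a convex polygon
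with $O(1)$ sides. Suppose the boundaries of the sheets inside the polygon are
given by $k$ segments in total. Then the uncovered part of the polygon can be
cut, up to a null set, into $\tO(k+1)$ trapezoids in time $\tO(k+1)$.
\end{lemma}
\begin{proof}
The part of a monotone curve inside a disc of radius $\eta$ has length $O(\eta)$.
So a segment meets only $O(1)$ segments of a given curve that are at least as
long as itself. Charging each crossing to the shorter segment shows that there
are $O(Lk)$ crossings. A plane sweep builds the trapezoidal decomposition in a
fixed direction. One interior point of each trapezoid is then tested against the
sheets by binary search.
\end{proof}

\subsection{Proof of theorem~\ref{main_theorem}}\label{main_proof}
\begin{proof}
Step~\ref{step_objects} takes time $\tO(n)$. Step~\ref{step_split} takes time
$\tO(1)$ per box. By corollary~\ref{leaf_corollary}, its total time and the
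number of cubes in $Z$ are $\tO(n^{3/2})$. For each leaf $I$, every object is
stored at a box containing $I$. So the active objects and sheets determine
$F\cap I$. Below we ignore null sets. This is harmless because $F$ is closed: an
open set contained in $F$ up to a null set is contained in $F$.

\emph{Step~\ref{step_pieces}.}
An exceptional object is a union of $O(1)$ convex polytopes of constant
complexity. Cut $G(I)$ by the $O(L)$ planes that bound the active exceptional
objects, the active half-spaces, and the active sheets without visible ridges.
Discard the covered cells, including all of them if an active object covers the
box. There remain $\tO(1)$ convex cells.

Apply lemma~\ref{overlay_lemma} to the sheets with visible minor ridges, inside
the projection of $G(I)$. Intersect the prisms over the resulting trapezoids with
the cells. This gives $\tO(1+m(I))$ pieces in time $\tO(1+m(I))$. By
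corollary~\ref{leaf_corollary} there are $\tO(n^{3/2})$ pieces in total and
$\tO(n)$ in each tube.

\emph{Step~\ref{step_tubes}.}
Fix a tube with $q$ pieces. Give each sheet of its direction a weight equal to
the number of its ridges near the tube. Sheets of weight zero have no visible
ridges and were already removed. Let $w\ge1$ be the total weight. Every ridge is
near $O(L)$ tubes of its direction, so all the weights are computed in time
$\tO(n)$, and
\begin{equation}\label{tube_equation}
    \sum_{\mathrm{tubes}}w=\tO(n),\qquad
    \sum_{\mathrm{tubes}}q=\tO(n^{3/2}),\qquad q=\tO(n).
\end{equation}

Choose a parameter $1\le E\le w$. Each sheet is active in an interval of the
tube. Place its weight at both ends of that interval. Move along the tube and cut
whenever the weight accumulated since the last cut exceeds $w/E$. This gives at
most $2E+1$ \emph{runs} of boxes. In each run, the sheets active in some but not
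all of its boxes have total weight at most $w/E$.

For each run, apply lemma~\ref{overlay_lemma} to the sheets of positive weight
active throughout it, inside the projection of the tube. This gives $\tO(w)$
\emph{static} trapezoids. For each piece, apply the lemma to the other sheets of
positive weight active in its leaf, and remove them. This cuts the piece into
$\tO(w/E)$ convex \emph{queries}. The time so far is
\begin{equation}\label{basic_cost}
    \tO(Ew+qw/E).
\end{equation}
The free part of the pieces is now the disjoint union of the intersections of
each query with the prisms over the static trapezoids of its run.

\emph{The point case.}
All prisms and queries have face normals in a fixed finite set. So the
intersection of a prism and a query has the form
$\{x\mid A'x\le\beta',\ A''x\le\beta''\}$, where $A',A''$ are fixed, $\beta'$
describes the prism and $\beta''$ describes the query. There is a fixed
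hyperplane arrangement in the space of pairs $(\beta',\beta'')$ on each face of
which this intersection has constant combinatorial type. Its volume is a
polynomial on each face.

Membership in a face is decided by $O(1)$ comparisons between linear forms in
$\beta'$ and linear forms in $\beta''$. Build range trees on the values of the
former, with the monomials in $\beta'$ as weights. In time $\tO(1)$ they give the
free volume of a query, and a prism meeting it in positive volume if there is
one.

Take $E=\min(w,\sqrt n)$. Then (\ref{basic_cost}) is $\tO(w\sqrt n+q)$, because
$q=\tO(n)$. By (\ref{tube_equation}) the total is $\tO(n^{3/2})$.

\emph{The mesh case.}
Project the queries along the tube, and triangulate these projections and the
static trapezoids. Two triangles have disjoint interiors exactly when the line of
one of their six sides separates them. So (\ref{batch_equation}) with $d=2$ finds
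an overlapping pair if there is one.

A run with $q_i$ pieces has $a=\tO(w)$ and $b=\tO(q_iw/E)$. By concavity,
$\sum_iq_i^{2/3}=O(E^{1/3}q^{2/3})$. Up to a factor $n^{O(\gamma)}$, the tube
therefore costs (\ref{basic_cost}) plus
\[
    \tO\left(w\,q^{2/3}(w/E)^{1/3}\right).
\]
Take $E=\min(w,n^{3/4})$. Then $w/E=\tO(n^{1/4})$, and the cost is
$\tO(wn^{3/4}+q)$. Summing by (\ref{tube_equation}) and rescaling $\gamma$
completes the proof.
\end{proof}

\subsection{Proof of theorem~\ref{dc_theorem}}\label{dc_proof}
\begin{proof}
In the mesh case we first restrict theorem~\ref{main_theorem} to $F\cap Q$.
Suppose a triangle $T$ meets a box $J$ of side $\ell$ at which its object is
regular. Then $J-y$ lies within $2\ell$ of the origin, while every vertex of $tP$
has norm at least $(b-2)\ell$. The origin is interior to $P$, so for large $b$
the object covers $J$. Thus a box left unsplit by step~\ref{step_objects} and not
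put into $Z$ is either covered, or meets $\partial Q$ only in the $O(L)$
triangles of its active exceptional objects.

Cut these boxes by the planes of those triangles. This gives $\tO(n)$ cells, each
of which is covered, inside $Q$, or outside $Q$. Classify one interior point of
each cell by the parity of the number of triangles hit by a vertical ray, with
ties resolved by symbolic perturbation. By (\ref{batch_equation}) with $d=3$ this
takes time $\tO(n^{3/2+2\gamma})$. Add the same planes at step~\ref{step_pieces}
and discard the outside cells. The procedure now applies to $F\cap X$ in both
cases.

Suppose $r^*\ge t+\varepsilon/4$ with $t>0$. By the Lipschitz property, $r>t$ in
the open neighbourhood of radius $\varepsilon/(4\kappa)$ of an optimal center. In
the mesh case this neighbourhood avoids $\partial Q$ and hence lies in $Q$. So
$\vol(F\cap X)$ is at least a constant times $\varepsilon^3$. Take $\delta$ to be
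a small constant times $(\varepsilon/n)^2$, so that $\vol Z$ is smaller than
this. Then the procedure either returns $x\in X$ with $r(x)\ge t$, or certifies
that $r^*<t+\varepsilon/4$.

Start with a bracket for $r^*$ of constant length and test its midpoint. One test
changes the length $\ell$ of the bracket to at most $\ell/2+\varepsilon/4$. After
$O(\log(1/\varepsilon))$ tests the length is at most $\varepsilon$.

For the exact statement, consider the compact set
\[
    \{(x,t)\mid x\in X,\ 0\le t\le r(x)\}.
\]
It is a union of faces of an arrangement of $O(n)$ hyperplanes in $\R^4$. There
are $O(1)$ of them for each $T_i$ and for $\Omega$, and their coefficients have
$O(\log U)$ bits. Distinct $t$-coordinates of vertices of the arrangement differ
by at least $U^{-O(1)}$. Choose $\varepsilon$ below this gap. Then maximize $t$
over the closure of the face containing the approximate solution $(x,r(x))$. This
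linear program is solved in time $O(n)$ \cite{Meg}. Its value is the
$t$-coordinate of a vertex and is at least $r^*-\varepsilon$, so it equals $r^*$.
\end{proof}

\subsection{Proof of theorem~\ref{hard_theorem}}\label{hard_proof}
Put $P=-K$. Let $e$ be a convex edge of $P$ with normals $\nu,\nu'$, and let $g$
be a line parallel to $e$. The \textbf{notch} at $g$ is the set
\[
    \{x\mid\nu\cdot x\ge\nu\cdot g,\ \nu'\cdot x\ge\nu'\cdot g\}.
\]
Take $k$ such lines meeting $\Omega$. In the coordinates
$(\nu\cdot x,\nu'\cdot x)$, the union of their notches is bounded by a staircase.
Inside $\Omega$, its complement is therefore a union of at most $k+1$ translates
of the open tangent wedge at $e$, with edges at bounded distance from $\Omega$.
For a large constant $t$, each translate agrees on $\Omega$ with a set
$y+t\sint P$.

Thus \emph{$k+1$ sample points confine the centers with $r(x)\ge t$ to any
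prescribed union of $k$ notches}. Doing this for several edges intersects the
unions. For two opposite edges of a tetrahedron and lines in a common plane, only
the crossings of the lines remain. This gives the $\Omega(n^2)$ components
mentioned in the introduction.

If the sample coordinates are multiples of $1/U$, then $r^*$ is a multiple of
$1/(CU)$ for a constant $C$. This is because the hyperplanes in
appendix~\ref{dc_proof} then have fixed rational normals. So inverse polynomial
accuracy decides whether $r^*\ge t$.

We may also replace the points by equal tetrahedral cavities, much smaller than
$1/(CU)$, in a large cube. This gives a mesh of low density and changes $r^*$ by
much less than $1/(CU)$. The last sentence of the theorem therefore follows from
statements 1 and 2.

\begin{proof}[Proof of statement 1]
Let $P$ be the convex hull of the points
\[
    (3,-3,\pm1),\qquad(\pm1,3,-3),\qquad(-3,\pm1,3).
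\]
Its first two vertices span an edge parallel to the $z$-axis. In the
$(x,y)$-plane, the notches of this edge are translates of
\[
    D=\{(a,-b)\mid 0\le a\le3b,\ b\le3a\}.
\]
By cyclic symmetry, two other edges give translates of $D$ in the $(y,z)$-plane
and the $(z,x)$-plane.

Let the weights be $u_{ij},v_{jk},w_{ki}$, with absolute values at most $M\ge1$.
Put
\[
    S=100M,\qquad X_i=100m^2S\,i,\qquad Y_j=10mS\,j,\qquad Z_k=Sk.
\]
Using $3(m^2+1)$ points, require that for some indices
\[
    \begin{aligned}
        (x,y)&\in(X_i-3u_{ij},\ Y_j+M)+D,\\
        (y,z)&\in(Y_{j'}+v_{j'k},\ Z_k+M)+D,\\
        (z,x)&\in(Z_{k'}+w_{k'i'},\ X_{i'}+6M)+D.
    \end{aligned}
\]
Write the three elements of $D$ as $(a_l,-b_l)$. Eliminating $x,y,z$ gives
\[
    \begin{aligned}
        a_1+b_3&=d_1:=X_{i'}-X_i+6M+3u_{ij},\\
        b_1+a_2&=d_2:=Y_j-Y_{j'}+M-v_{j'k},\\
        b_2+a_3&=d_3:=Z_k-Z_{k'}+M-w_{k'i'}.
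    \end{aligned}
\]
This system is solvable exactly when $(d_1,d_2,d_3)$ lies in the cone generated
by the six permutations of $(3,1,0)$. Equivalently, each $d_l$ must be
nonnegative and at most three times the sum of the other two.

The last two terms of each $d_l$ add up to a number in $[0,9M]$. This forces the
indices to agree:
\begin{itemize}
\item If $i\ne i'$, then $|d_1|\ge99m^2S$, while $|d_2|+|d_3|\le11m^2S$.
\item If $i=i'$ and $j\ne j'$, then $|d_2|\ge9mS$, while $|d_1|+|d_3|\le2mS$.
\item If only $k\ne k'$, then $|d_3|\ge91M$, while $|d_1|+|d_2|\le18M$.
\end{itemize}
With equal indices we have $d_1\ge3M$ and $0\le d_2,d_3\le2M$. The only remaining
condition is $d_1\le3(d_2+d_3)$, which reads
\[
    u_{ij}+v_{jk}+w_{ki}\le0.
\]
All solutions lie in a cube of side $O(m^3M)$ that meets all the notch lines.
Mapping this cube onto $\Omega$ by a homothety completes the reduction.
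\end{proof}

\begin{proof}[Proof of statement 2]
Let $\Pi$ be the plane orthogonal to $u$ through the center of $\Omega$, and take
this center as its origin. On $\Pi$ choose nonzero linear forms
$\varphi_1,\varphi_2,\varphi_3$, vanishing along the respective edge directions,
with $\varphi_1+\varphi_2=\varphi_3$. After scaling the integers down, put
notches at the lines $\varphi_1=a$, $\varphi_2=b$ and $\varphi_3=c$ in $\Pi$, for
all elements $a,b,c$ of the three sets.

By the hypothesis, each notch lies on one side of $\Pi$ and meets $\Pi$ only in
its line. Both sides occur among the three families. So the feasible centers are
exactly the points lying on a line of each family. These correspond to the
solutions of $a+b=c$.

For an example, take the three segments
\[
    [(-1,5,5),(1,5,5)],\quad[(5,-1,5),(5,1,5)],\quad[(-1,1,-5),(1,-1,-5)].
\]
Form the convex hull of each segment with $[-1,1]^3$, and let $K$ be the union of
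these hulls. It is star-shaped about every point of $[-1,1]^3$. The segments are
edges of the required kind for $u=(0,0,1)$.
\end{proof}

\begin{proof}[Proof of statement 3]
Let $K=\{|x|+|y|+|z|\le1\}$ and $t=10$. Shift and scale the three sets into
$\sigma\mathbb{Z}\cap[0,1]$, preserving the equation $a+b=c$. Associate with them
the forms $\varphi=x$, $y$ and $x+y$ respectively.

For each set, remove from $[-1,3]$ a neighbourhood of each element, extending
between $\sigma/10$ and $\sigma/5$ to either side. For each remaining interval,
with midpoint $\varphi_0$ and half-length $h$, take a long segment on the line
$\varphi=\varphi_0$, $z=t-h$. Choose the neighbourhoods so that all the values
$h$ differ by at least $\sigma n^{-O(1)}$. The segments are then disjoint.

The $K$-distance from $(x,y,z)\in\Omega$ to such a segment is
\[
    t+|\varphi-\varphi_0|-h-z.
\]
If $a+b=c$, then $r(a,b,0)\ge t+\sigma/10$. Conversely, suppose
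$r(x,y,z)>t-\sigma/10$. Then $x$, $y$ and $x+y$ are within $3\sigma/10$ of
elements $a,b,c$ of the three sets. Hence $|a+b-c|<\sigma$, and so $a+b=c$.

Finally, thicken the segments into disjoint, sufficiently thin tetrahedral
cavities in a large cube. This gives the required contour and preserves the gap.
\end{proof}

\end{document}
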